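# Bandit Convex Optimization with Corrupted Users: Online Detection and the Optimal Cost of an Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

Online services tune continuous parameters from noisy user feedback, and some users may lie. The cost of such lies is well studied for linear losses. This paper determines it for general convex losses. A server minimizes a bounded convex function on a convex body in $\mathbb R^d$ over $T$ rounds, receiving one noisy function value from each of $m$ users per round. A fraction $\alpha\le 1/4$ of the users collude and have no corruption budget. We give an algorithm whose total regret on the honest users is
$$\tilde O\big(\alpha m d\sqrt T+d^{3/2}\sqrt{mT}+md^2\big).$$
We also prove that the first term is unavoidable. The minimax regret is therefore $\tilde\Theta(\alpha md\sqrt T)$ once $m$ and $T$ exceed fixed polynomials in $d$ and $1/\alpha$. A spectral variant attains the same first term without exhaustive search. Our main tool adapts the detector of Wang et al. (2023), which compares a user's own non-robust estimate with a robust estimate from the group. We apply this comparison to local quadratic models of the loss, on every dyadic time window.

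## 1 Introduction

A platform that tunes prices, ranking weights or interface settings usually sees only a noisy score for the setting it tried. Pooling the scores of many users speeds up learning. It also lets fraudulent accounts steer the platform toward settings that hurt everyone else.

Earlier work on corrupted users has two limitations here. First, the bandit algorithms with $\sqrt T$ regret rely on a tabular, linear or generalized linear model [2, 5]. Second, the sharp results for convex optimization assume that users report gradients [6, 17]. Replacing these by the usual one-point estimates leads to $T^{3/4}$ regret [7]. This leaves open whether users can safely share bandit feedback on a general convex loss at the $\sqrt T$ rate, and at what price in the dimension.

The problem has two difficulties. First, an honest user's gradient estimate has noise of norm about $\sqrt d$, but only constant noise in any one direction. A test on individual norms therefore lets a coalition hide an extra factor $\sqrt d$ in a common direction. Second, the learner acts on each report immediately. Corrupted users can take turns, each doing as much damage as possible before being caught.

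We address these difficulties with two algorithms.

**CONS.** The *Collaborative Online Newton Step* draws queries from a Gaussian and turns each report into a quadratic model of the loss. It uses the models of the trusted users to move and reshape the Gaussian. It builds on the single-learner methods of [9, 10].

**MWUD.** *Multi-Window User Detection* decides whom to trust. It starts from OCCUD, the detector of Wang et al. [1], which flags a user whose non-robust estimate is far from the robust estimate of the user's cluster. In [1], detection does not affect learning, and regret is controlled through a corruption budget. Here detection takes the place of the budget. We change the test in two ways. (i) The threshold falls when several users deviate in the same direction, which removes the factor $\sqrt d$. (ii) The test runs on all dyadic windows, so taking turns gains only a logarithmic factor.

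Our contributions are the following.

- We prove regret $\tilde O(\alpha md\sqrt T+d^{3/2}\sqrt{mT}+md^2)$ for every bounded convex loss on every convex body.
- We give a spectral detector with regret $\tilde O(\alpha md\sqrt T+d^{2}\sqrt{mT}+md^3)$.
- We prove a lower bound $\tilde\Omega(\alpha md\sqrt T)$ for $T\ge\alpha^2d^3$, so both algorithms pay the optimal price for the attack.

## 2 Related Work

This paper draws on learning with corrupted users and on bandit convex optimization.

The work [1] studies clustered linear bandits under a corruption budget, using the sample weights of [20]. Without a budget, the paper [2] obtains per-user regret $\tilde O((\alpha+m^{-1/2})\sqrt{dT})$ for finite-armed linear bandits. The works [3, 4, 5] treat federated linear bandits, tabular contextual bandits and tabular reinforcement learning. The paper [16] studies zeroth-order online optimization in a different model, with attacks on network links. With gradient feedback, the work [6] removes users whose cumulative statistics leave the majority.

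Our spectral detector follows the filtering method of [12]. The work [13] analyzes an online filter through a binary decomposition of time. It is the closest precedent for our dyadic argument, although it bounds the squared error of a whole sequence of mean estimates.

For a single learner, the paper [8] obtains $\mathrm{poly}(d)\sqrt T$ regret in polynomial time. The work [9] introduces a Gaussian Newton method with regret $\tilde O(d^{3/2}\sqrt T)$ in the unconstrained stochastic case, and [10, 11] extend it to convex bodies. We take from these works the quadratic models, the gauge extension and the positioning of the body, and we prove the properties we need.

The papers [14, 15] study minimization from function values with small adversarial errors. Our hard functions follow the geometry of Risteski and Li [15]. The attack that hides them is a sequential form of the mixture argument in [4].

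We know of no earlier algorithm for general convex losses that has $\sqrt T$ regret and gains from collaboration despite corrupted users. We also know of no earlier lower bound on the attack cost that is linear in $d$.

## 3 Problem Setup

Write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. Let $Z$ denote a standard Gaussian vector in $\mathbb R^d$.

The server knows a convex body $\mathcal K\subset\mathbb R^d$, the horizon $T\ge2$ and a number $\alpha\in[0,1/4]$. In round $t$ it gives each user $i\in[m]$ a point $x_{i,t}\in\mathcal K$ and receives a report $y_{i,t}\in[0,1]$.

**Assumption 1 (Convex loss).** The unknown loss $f:\mathcal K\to[0,1]$ is convex.

**Assumption 2 (Corrupted users).** An unknown fixed set $\mathcal B$ of at most $B=\alpha m$ users is corrupted. Their reports may depend on $f$, on the whole history, and on all queries and honest reports of the current round.

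**Assumption 3 (Honest users).** For $i\in\mathcal G=[m]\setminus\mathcal B$, the report is drawn independently from a distribution that depends only on $i$ and $x_{i,t}$ and has mean $f(x_{i,t})$.

The goal is to minimize the regret of the honest users,
$$R(T)=\mathbb E\sum_{t=1}^T\sum_{i\in\mathcal G}\big(f(x_{i,t})-\inf_{\mathcal K}f\big).$$

The problem is affine invariant, so we let the unit ball be the minimum-volume ellipsoid containing $\mathcal K$. The gauge $\gamma(x)=\inf\{s>0:x\in s\mathcal K\}$ then satisfies
$$\gamma(x)\le d\|x\|,\qquad \mathbb E\gamma(Z)\le d\sqrt{2\log(d+1)}.\tag{1}$$
The first bound is John's theorem [19]. The second follows from Barthe's theorem [18]: among bodies whose largest inscribed ellipsoid is the unit ball, the regular simplex has the largest mean width. We apply it to the polar of $\mathcal K$, whose support function is $\gamma$. That simplex has $d+1$ vertices of norm $d$.

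Let $\iota=C_0\log(2dmT)$ for a sufficiently large absolute constant $C_0$, and let $\delta=e^{-\iota}$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants independent of $C_0$. A tilde also hides powers of $\iota$.

## 4 Algorithms

The detector has an *exhaustive* mode, for which we set $\nu=d$, and a *spectral* mode, for which $\nu=d^2$. The parameters are
$$\rho=d\iota^3,\qquad \beta=\frac1{4\iota},\qquad \Gamma=\alpha\sqrt T+\sqrt{\nu T/m}+\nu,\qquad \eta=\frac1{\iota^6\Gamma}.$$

### 4.1 CONS

**Extend the loss.** Gaussian samples can leave $\mathcal K$. Put $p(x)=\max\{1,\gamma(x)\}$, $f^\circ(x)=f((1-1/T)x)$, and
$$\bar f(x)=p(x)f^\circ\big(x/p(x)\big)+T\,(p(x)-1).$$
The first term can be estimated from one query in $\mathcal K$. The second is a known penalty.

**Build a model from each report.** The server keeps a center $\mu_t\in\mathcal K$ and a positive definite matrix $A_t$. Define
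$$X_t(z)=\mu_t+A_t^{-1/2}z/\rho,\qquad u_t(x)=A_t^{1/2}(x-\mu_t),$$
and the quadratic function
$$\Psi_{t,z}(x)=\langle z,u_t(x)\rangle+\beta\big(\langle z,u_t(x)\rangle^2-\|u_t(x)\|^2\big).$$
Rounds with a large penalty are damped by the weight $w_t=\min\{1,2/P_t\}$, where $P_t=T\,\mathbb E[p(X_t(Z))-1]$. For a user queried with the Gaussian vector $Z_{i,t}$, put $X_{i,t}=X_t(Z_{i,t})$. This user's model is
$$Q_{i,t}=w_t\min\{p(X_{i,t}),2\}\,y_{i,t}\,\Psi_{t,Z_{i,t}}+w_tT\,\mathbb E_Z\big[(p(X_t(Z))-1)\Psi_{t,Z}\big].\tag{2}$$

**Algorithm 1 (CONS).** Start with $\mu_1=0$, $A_1=I/4$ and trusted set $\mathcal U_0=[m]$. In round $t$:

1. Draw independent standard Gaussians $Z_{i,t}$. Give every user, trusted or not, the point $x_{i,t}=(1-1/T)X_{i,t}/p(X_{i,t})$.
2. Form the models (2), and run Algorithm 2 to obtain $\mathcal U_t\subseteq\mathcal U_{t-1}$.
3. Set $\hat Q_t=\frac1m\sum_{i\in\mathcal U_t}Q_{i,t}$ and
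$$A_{t+1}=A_t+\eta\nabla^2\hat Q_t,\qquad \mu_{t+1}=\arg\min_{x\in\mathcal K}\Big\{\tfrac12\|x-\mu_t\|_{A_t}^2+\eta\hat Q_t(x)\Big\}.$$

If $A_{t+1}$ is not positive definite, the server plays $0$ from then on.

### 4.2 MWUD

**Tests.** Write a quadratic as $Q(x)=\tilde x^\top\mathbf Q\tilde x$, with $\tilde x=(1,x)$ and $\mathbf Q$ symmetric. For a symmetric matrix $V$, put $\langle V,Q\rangle=\operatorname{tr}(V\mathbf Q)$. Let $M_t$ be the matrix with $M_t\tilde x=(1,u_t(x))$. We use the dual norms
$$|V|_t=\|M_tVM_t^\top\|_F,\qquad \|Q\|_t=\|M_t^{-\top}\mathbf QM_t^{-1}\|_F.$$
A *$t$-test* is a symmetric $V$ with $|V|_t\le1$. In exhaustive mode it must also have the form $vv^\top$. Up to scale, such tests read off the value of a quadratic at a point or its curvature in a direction.

**Compare each user with the group.** A *dyadic window* is an interval of rounds $J=(k\ell,(k+1)\ell]$, where $\ell$ is a power of two. The non-robust estimate of user $i$ on $J$ is $S_{i,J}=\sum_{s\in J}Q_{i,s}$. Define
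$$b(\ell,k)=\iota^2\big(\sqrt\ell+\sqrt{\nu\ell/k}+\nu/k\big).$$
A test $V$ *exposes* a nonempty set $I$ of trusted users if every $i\in I$ satisfies
$$\Big|\langle V,S_{i,J}\rangle-\operatorname*{median}_{j\in[m]}\langle V,S_{j,J}\rangle\Big|>6\,b(\ell,|I|).\tag{3}$$
For a given $V$, sorting these gaps finds an exposed set if one exists.

**Choose the test.** Given the current trusted set $\mathcal U$, let $\tilde a_{i,s}(V)$ be $\langle V,Q_{i,s}\rangle$ minus its average over $i\in\mathcal U$. Spectral mode uses the quadratic form
$$W(V)=\sum_{i\in\mathcal U}\ \sum_{s\ne s'\in J}\tilde a_{i,s}(V)\,\tilde a_{i,s'}(V).$$
Omitting the terms $s=s'$ removes the unknown variance of the honest noise.

**Algorithm 2 (MWUD, at round $t$).** Set $\mathcal U=\mathcal U_{t-1}$. For each dyadic window ending at $t$:

- *Exhaustive mode.* While some $t$-test exposes a set, remove that set from $\mathcal U$.
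- *Spectral mode.* Compute a maximizer $V$ of $W$ on $\{|V|_t=1\}$. If it exposes a set, remove that set and repeat.

Return $\mathcal U_t=\mathcal U$.

Spectral mode needs at most $m+2T$ eigenvector computations in dimension $O(d^2)$ over the whole run. Once $\mathcal K$ is in position, the other nontrivial steps in a round are one convex quadratic program and Gaussian integrals of the known penalty. We do not know an efficient implementation of exhaustive mode.

## 5 Theoretical Analysis

All proofs are in the Appendix.

### 5.1 Regret Analysis of CONS

Let $x^*$ minimize $f^\circ$ on $\mathcal K$. The ideal model in round $t$ is
$$Q_t=w_t\,\mathbb E_Z\big[\bar f(X_t(Z))\Psi_{t,Z}\big]=\langle g_t,u_t\rangle+\beta\,u_t^\top H_tu_t,$$
which defines the vector $g_t$ and the symmetric matrix $H_t$. Let $\hat g_t$ be the corresponding linear coefficient of $\hat Q_t$. Put
$$r_t=w_t\big(\mathbb E_Z\bar f(X_t(Z))-\bar f(x^*)\big),\qquad c_t=\frac{|\mathcal U_t|}m,\qquad \bar A_t=A_1+\eta\sum_{s<t}c_s\nabla^2Q_s.$$
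Call round $t$ *regular* if, for every $s\le t$,
$$\tfrac12\bar A_s\preceq A_s\preceq2\bar A_s\qquad\text{and}\qquad\|x^*-\mu_s\|_{A_s}\le1.\tag{4}$$
Regularity is determined before the round begins. The first lemma relates regret to the ideal model.

**Lemma 1.** In a regular round, the conditional expected regret of each honest user is at most $r_t+1/T$, and $0\le r_t\le4$. Moreover, $\|g_t\|\le\iota r_t+\delta$, $\ 0\preceq H_t\preceq5\iota^2I$, $\ \|\bar A_{t+1}\|\le4T^4$, and
$$Q_t(x^*)\le-\frac{r_t}\rho+\frac{2\operatorname{tr}H_t}\rho+\delta.\tag{5}$$

The second lemma shows that the pooled models track the ideal ones under any attack.

**Lemma 2.** With probability at least $1-1/(mT)$, the following holds in every regular round $t$. Each set removed so far has a strict majority of corrupted users, $c_t\ge1/2$, and for every $t$-test $V$,
$$\Big|\Big\langle V,\sum_{s\le t}(\hat Q_s-c_sQ_s)\Big\rangle\Big|\lesssim\iota^4\Gamma,\qquad \|\hat g_t-c_tg_t\|\lesssim\iota\big(\alpha+\sqrt{d/m}\big).\tag{6}$$

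**Theorem 3 (Regret upper bound).** Under Assumptions 1–3, CONS satisfies
$$R(T)\lesssim\iota^9\big(\alpha md\sqrt T+d\sqrt{\nu mT}+md\nu\big),$$
where $\nu=d$ in exhaustive mode and $\nu=d^2$ in spectral mode.

**Discussion and Comparison.** The first term is the cost of the attack. The second is the cost of noise. In exhaustive mode it equals $d^{3/2}\sqrt{mT}$, the best rate known to us for one learner with $mT$ clean observations [9, 11]. The third term depends on $T$ only through logarithms.

Users who run the single-learner method separately have total regret $\tilde O(md^{3/2}\sqrt T)$. For large $T$, exhaustive mode improves on this by a factor $\min\{\sqrt m,\sqrt d/\alpha\}$, up to logarithms.

**Theorem 4 (Regret lower bound).** Let $\mathcal K$ be the unit ball and $L=\log(40mT)$. For every algorithm there are a $1$-Lipschitz convex loss, Bernoulli honest reports and an attack, all satisfying Assumptions 1–3, such that
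$$R(T)\gtrsim m\min\Big\{\frac{\alpha d\sqrt T}{L^{3/2}},\ \frac T{\sqrt d}\Big\}.$$

Suppose that $\alpha>0$, $m\ge d/\alpha^2$ and $T\ge\max\{d^2/\alpha^2,\alpha^2d^3\}$. Then Theorems 3 and 4 give
$$\text{minimax regret}=\tilde\Theta\big(\alpha md\sqrt T\big),$$
both on the ball and in the worst case over convex bodies. Spectral mode attains this rate when $m\ge d^2/\alpha^2$ and $T\ge d^4/\alpha^2$. With fewer users the noise term can dominate, and we do not claim that this term is optimal.

### 5.2 Theoretical Guarantee for MWUD

**Theorem 5 (Detection guarantee).** With probability at least $1-1/(mT)$, every set removed by MWUD contains more corrupted users than honest ones. In particular, a user removed alone is corrupted, and nobody is removed when all users are honest.

An honest user who is removed keeps receiving queries from the same distribution as everyone else.

## 6 Conclusion

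Comparing each user's own estimate with a robust group estimate makes bandit convex optimization robust to unlimited corruption by a quarter of the users. Our version of the comparison looks for common directions and covers all time scales. The resulting attack cost, $\alpha md\sqrt T$, is optimal up to logarithms for long horizons. It remains open whether an efficient detector can keep this cost together with the noise term $d^{3/2}\sqrt{mT}$.

# Appendix

## A Proof of Lemma 1

**The extension.** The function $f^\circ$ is convex on $\frac T{T-1}\mathcal K$ with values in $[0,1]$. It is therefore continuous on $\mathcal K$, and any subgradient $v$ at $x\in\mathcal K$ satisfies $\langle v,x\rangle\le T-1$.

Consider $(x,s)\mapsto sf^\circ(x/s)+T(s-1)$ on the convex set $\{s\ge p(x)\}$. It is jointly convex, and by the subgradient bound it is nondecreasing in $s$. Its minimum over $s$ is $\bar f(x)$, so $\bar f$ is convex. Since $0\le\bar f(x)\le1+2dT\|x\|$, convexity makes $\bar f$ Lipschitz with constant $2dT$. Also
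$$\bar f(x)\ge f^\circ(x/p(x))\ge\bar f(x^*),\qquad \bar f(x^*)\le\inf f+1/T.$$

If $w_t=1$, these inequalities bound the regret by $r_t+1/T$. If $w_t<1$, then $P_t>2$ and $r_t\ge2(P_t-1)/P_t\ge1$, so the bound is trivial. In both cases $0\le r_t\le w_t(1+P_t/T+P_t)\le4$.

**The coefficients.** Put
$$F(z)=w_t\big(\bar f(X_t(z))-\bar f(x^*)\big),\qquad G(z)=\mathbb EF(z+Z).$$
Since $\mathbb E\Psi_{t,Z}=0$, Gaussian integration by parts gives
$$g_t=\mathbb E[F(Z)Z]=\nabla G(0),\qquad H_t=\mathbb E[F(Z)(ZZ^\top-I)]=\nabla^2G(0)\succeq0.$$
Thus $\bar A_s$ is nondecreasing in $s$, and (4) gives
$$I/8\preceq A_s\preceq4A_t\qquad(s\le t).\tag{7}$$
So $F$ is nonnegative, convex and $T$-Lipschitz. It vanishes at $z^*=\rho u_t(x^*)$, where $\|z^*\|\le\rho$.

By the Gaussian Poincaré inequality, $\|F(Z)\|_{L^2}\le4+T$. For a unit vector $v$, split the expectation at $|\langle Z,v\rangle|=\iota$ and use Cauchy–Schwarz on the tail. This gives
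$$\mathbb E\big[F(Z)|\langle Z,v\rangle|^j\big]\le\iota^jr_t+\delta\qquad(j=1,2),$$
which proves the bounds on $g_t$ and $H_t$. Next,
$$v^\top\nabla^2Q_t\,v=\frac{2\beta w_t}\rho\,\mathbb E\big[\langle\nabla\bar f(X_t(Z)),v\rangle\langle Z,A_t^{1/2}v\rangle\big]\le T\|A_t\|^{1/2}.$$
Hence $\|\bar A_{t+1}\|^{1/2}\le\|\bar A_t\|^{1/2}+T$, and by induction $\|\bar A_{t+1}\|^{1/2}\le2T^2$.

**Stability of the Hessian.** Fix a unit vector $v$ and let $k(z)=v^\top\nabla^2G(z)v+\delta$. Then $\delta\le k\le T+\delta$. Since $F$ is convex, $k$ is the Gaussian convolution of a nonnegative measure. Therefore $\log k(z)+\|z\|^2/2$ is the logarithm of a Laplace transform, and is convex.

With $h=\nabla\log k(z)$, this gives $\log k(z+h)\ge\log k(z)+\|h\|^2/2$. Thus $\|h\|^2\le2\log(1+T/\delta)\le4\iota$ everywhere. So $k$ changes by a factor of at most $2$ over distance $1/\iota$, and
$$\tfrac12(H_t-\delta I)\preceq\nabla^2G(z)\preceq2H_t+\delta I\qquad(\|z\|\le1/\iota).\tag{8}$$

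**Proof of (5).** Convexity gives
$$0=F(z^*)\ge F(z+Z)+\langle\nabla F(z+Z),z^*-z-Z\rangle.$$
Taking expectations and integrating by parts,
$$G(z)+\langle\nabla G(z),z^*-z\rangle\le\operatorname{tr}\nabla^2G(z).$$
Take $z=\lambda z^*$ with $\lambda=1/(\rho\iota)$, and let $\psi(s)=G(sz^*)$. The left side equals
$$\psi(\lambda)+(1-\lambda)\psi'(\lambda)=r_t+\langle g_t,z^*\rangle+\int_0^\lambda(1-s)\psi''(s)\,ds.$$
Applying (8) to both sides,
$$r_t+\langle g_t,z^*\rangle+\tfrac\lambda4z^{*\top}H_tz^*\le2\operatorname{tr}H_t+\delta(d+\lambda\rho^2/2)\le2\operatorname{tr}H_t+\delta\rho.$$
Since $\lambda\rho/4=\beta$, the left side is $r_t+\rho Q_t(x^*)$. ∎

## B Proof of Lemma 2

### B.1 Preliminaries

Let $t$ be regular and $s\le t$. By (4) and (7), $\|\mu_t-\mu_s\|_{A_s}\le3$ and $\|A_s^{1/2}A_t^{-1/2}\|\le2$. Hence $\|M_sM_t^{-1}\|\le5$, and
$$|V|_s\le25\,|V|_t.\tag{9}$$

Let $\bar Q_s$ be the conditional mean of an honest user's model (2). It differs from $Q_s$ only because $p$ is truncated at $2$. We have $\gamma(X_s(Z))\le1+\gamma(A_s^{-1/2}Z/\rho)$. By (1), (7) and Jensen's inequality, the last term has mean at most $1/2$. It is also $O(\iota^{-3})$-Lipschitz in $Z$. Gaussian concentration and $\mathbb E\|\Psi_{s,Z}\|_s^2\lesssim d^2$ then give
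$$\|\bar Q_s-Q_s\|_s\le\delta.\tag{10}$$

For every user, put $\xi_{i,s}=Q_{i,s}-\bar Q_s$, and let $\zeta_{i,s}\in\mathbb R^d$ be its linear coefficient in the coordinates $u_s$. For a test $V$ and an interval $J$, put
$$a_{i,s}=\langle V,\xi_{i,s}\rangle,\qquad D_{i,J}=\sum_{s\in J}a_{i,s},\qquad\chi_{i,J}=D_{i,J}^2-\sum_{s\in J}a_{i,s}^2.$$

We will use one elementary fact. Suppose that, among $n\le m$ numbers, the $k$-th largest absolute value is at most $10\,b(\ell,k)$ for every $k$. Summing over $k$ shows that
$$\text{their sum of squares is }O\big(\iota^5(\ell n+\ell\nu+\nu^2)\big).\tag{11}$$

**Lemma 6.** With probability at least $1-1/(mT)$, the following hold for every regular $t$, every $t$-test and every interval $J\subseteq[t]$ of length $\ell$.

(a) For every set $I$ of $k$ honest users, $\sum_{i\in I}|D_{i,J}|\le k\,b(\ell,k)$.

(b) $\big|\sum_{i\in\mathcal G}D_{i,J}\big|\lesssim\iota(\sqrt{\nu m\ell}+\nu)$.

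(c) Over any $n$ pairs $(i,s)\in[m]\times[t]$, we have $\sum a_{i,s}^2\lesssim\iota^2(n+\nu^2)$.

(d) $\big|\sum_{i\in\mathcal G}\chi_{i,J}\big|\lesssim\iota^3(\ell\sqrt{m\nu}+\ell\nu+\nu^2)$.

(e) $\|\sum_{i\in\mathcal G}\xi_{i,t}\|_t\lesssim\iota d\sqrt m$ and $\|\sum_{i\in\mathcal G}\zeta_{i,t}\|\lesssim\iota\sqrt{dm}$. For every set $I$ of $k$ users, $\|\sum_{i\in I}\zeta_{i,t}\|\lesssim\iota(k+\sqrt{dk})$.

*Proof.* We use Bernstein's inequality for martingales. If the increments have conditional subexponential norms $\sigma_j\le\sigma$ with $\sum_j\sigma_j^2\le v$, then their sum is $O(\sqrt{vx}+\sigma x)$ in absolute value with probability at least $1-2e^{-x}$.

The variable $\langle V,\Psi_{s,Z}\rangle$ is a centered Gaussian polynomial of degree two with variance $O(|V|_s^2)$. Its subexponential norm is therefore $O(|V|_s)$. Whatever user $i$ reports,
$$|a_{i,s}|\le2|\langle V,\Psi_{s,Z_{i,s}}\rangle|+O(|V|_s).\tag{12}$$
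For honest users, the $a_{i,s}$ are centered and independent given the earlier rounds.

In regular rounds, Lemma 1 and (7) show that $|\cdot|_s$ is within a factor $\mathrm{poly}(T)$ of the Frobenius norm. So there is a deterministic net of size $e^{O(\nu\iota)}$ that approximates every $t$-test within $\delta$ in all the norms $|\cdot|_s$, $s\le t$. On the event that all $\|Z_{i,s}\|^2\lesssim d\iota$, passing to the net changes the quantities in (a)–(d) by at most $1$.

For a net point, set $a_{i,s}$ to zero unless $s$ is regular and $|V|_s\le26$. This condition is predictable. By (9), it leaves the sums we need unchanged.

For (a), fix $I$, $J$ and a sign for each user. Apply Bernstein's inequality with $v\lesssim k\ell$ and $x\asymp(\nu+k)\iota$. This level covers the union over net points, sets, signs and intervals. The resulting bound is $O(\iota(k\sqrt\ell+\sqrt{\nu k\ell}+\nu))$, which is at most $k\,b(\ell,k)$.

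For (b), take $v\lesssim m\ell$ and $x\asymp\nu\iota$.

For (c), use (12), the exponential Markov inequality and a union bound over sets of $k$ pairs. They give $\sum|a_{i,s}|\lesssim(k+\nu)\iota$ on every such set. The $k$-th largest term is thus $O(\iota(1+\nu/k))$. Now square and sum.

For (d), write $\sum_{i\in\mathcal G}\chi_{i,J}=2\sum_{s\in J}\sum_{i\in\mathcal G}D_{i,J\cap[s-1]}\,a_{i,s}$, which is a martingale. By (a) and (11), its coefficients satisfy
$$\max_{i\in\mathcal G}|D_{i,J\cap[s-1]}|\lesssim\iota^2(\sqrt{\nu\ell}+\nu),\qquad\sum_{i\in\mathcal G}D_{i,J\cap[s-1]}^2\lesssim\iota^5(\ell m+\ell\nu+\nu^2).$$
Stop the martingale if either bound fails. Then apply Bernstein's inequality with $x\asymp\nu\iota$, and use $\nu^{3/2}\sqrt\ell\le\ell\nu+\nu^2$.

For (e), Bernstein's inequality bounds each coordinate of the honest sums by $O(\iota\sqrt m)$. The two sums have $O(d^2)$ and $d$ coordinates, respectively. Finally, for any reports,
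$$\Big\|\sum_{i\in I}\zeta_{i,t}\Big\|\le2k+2\max_{\epsilon\in\{\pm1\}^I}\Big\|\sum_{i\in I}\epsilon_iZ_{i,t}\Big\|.$$
Gaussian concentration and a union bound over sets and signs finish (e).

The total failure probability is $\mathrm{poly}(d,m,T)\,e^{-\iota}\le1/(mT)$. ∎

From here on we work on the event of Lemma 6.

### B.2 Removed sets are mostly corrupted

Fix a window $J$ and a test at its last round, and drop $J$ from the notation. The gap in (3) equals $|D_i-D_{\rm med}|$, where $D_{\rm med}$ is the median of all the $D_j$.

At least $m/2-B\ge m/4$ honest users have $|D_j|\ge|D_{\rm med}|$. By (a), for every $k\le m$,
$$|D_{\rm med}|\le b(\ell,m/4)\le4\,b(\ell,k).\tag{13}$$
Suppose an exposed set of size $k$ had at least $k/2$ honest members. By (a), one of them would have $|D_i|\le2\,b(\ell,k)$. Together with (13), this contradicts (3).

Removed sets are disjoint, so at most $B$ honest users are ever removed. Hence $|\mathcal U|\ge m-2B\ge m/2$.

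### B.3 Trusted corrupted users deviate little

Put
$$\kappa=B+\nu+\sqrt{m\nu},\qquad\Xi_\ell=\iota^5(\ell\kappa+\nu^2),\qquad U(V)=\sum_{i\in\mathcal U\cap\mathcal B}D_i^2.$$
We claim that once a window of length $\ell$ has been processed, every test at its last round satisfies
$$U(V)\lesssim\Xi_\ell.\tag{14}$$

If $V$ exposes no set, the $k$-th largest gap among trusted users is at most $6\,b(\ell,k)$. Then (13) and (11) give (14) for this $V$. This settles exhaustive mode.

For spectral mode, let $N=|\mathcal U|$, and let $\bar D$ and $\bar a_s$ denote averages over $\mathcal U$. Expanding the definition of $W$ gives
$$W(V)=\sum_{i\in\mathcal U}\chi_i-N\bar D^2+N\sum_{s\in J}\bar a_s^2.$$
Write each sum over $\mathcal U$ as a sum over all honest users, minus one over the removed honest users, plus one over the trusted corrupted users. The last two sets have at most $B$ members each. By (a) and (11), the removed honest users have $\sum D_i^2\lesssim\Xi_\ell$. We bound the three terms of $W$ in turn.

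- By (c) and (d), $\big|\sum_{i\in\mathcal U}\chi_i-U(V)\big|\lesssim\Xi_\ell$.
- By (b) and Cauchy–Schwarz, $N|\bar D|\le\sqrt{B\,U(V)}+O(\sqrt{m\Xi_\ell})$. Since $B/N\le1/2$, it follows that $N\bar D^2\le\frac34U(V)+O(\Xi_\ell)$.
- By (e), (9), (c) and $\nu=d^2$, we have $N\sum_s\bar a_s^2\lesssim\iota^2\ell d^2+\frac Bm\iota^2(\ell B+\nu^2)\lesssim\Xi_\ell$.

Therefore
$$\tfrac14U(V)-O(\Xi_\ell)\le W(V)\le U(V)+O(\Xi_\ell).$$
When the detector stops, the maximizer $V^*$ exposes no set, so $W(V^*)\lesssim\Xi_\ell$. The left inequality then gives (14) for all tests of norm one, and hence for all tests.

### B.4 Summing over windows

Fix a regular round $t$ and a $t$-test. Let $t_i$ be the largest $s\in\{0,\dots,t\}$ with $i\in\mathcal U_s$. Let $I_0$ be the set of honest users with $t_i<t$, so $|I_0|\le B$. By (9) and (10), up to an error $O(mT\delta)$,
$$m\Big\langle V,\sum_{s\le t}(\hat Q_s-c_sQ_s)\Big\rangle=\sum_{i\in\mathcal G}D_{i,[t]}-\sum_{i\in I_0}D_{i,[t]}+\sum_{i\in I_0\cup\mathcal B}D_{i,[t_i]}.$$
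By (b) and (a), the first two sums are $O(\iota^2m\Gamma)$.

For the third sum, split each $[t_i]$ into dyadic windows of distinct lengths, following the binary expansion of $t_i$. Let $n_J$ count the users in $I_0\cup\mathcal B$ whose decomposition contains $J$. All of them were still trusted after $J$ was processed. By (9), $V/25$ is a test at the last round of $J$.

Apply (14) to the corrupted users among them, and (a) with (11) to the honest ones. By Cauchy–Schwarz, the window contributes $O(\sqrt{n_J\Xi_\ell})$.

For each length $\ell$ there are at most $T/\ell$ windows, and their counts satisfy $\sum_Jn_J\le2B$. Thus $\sum_J\sqrt{n_J}\le\min\{\sqrt{2BT/\ell},\,2B\}$, and
$$\sum_{|J|=\ell}\sqrt{n_J\Xi_\ell}\lesssim\iota^{5/2}\big(\sqrt{BT\kappa}+B\nu\big)\lesssim\iota^{5/2}m\Gamma.$$
The last step uses $\sqrt{B\kappa}\lesssim B+\sqrt{m\nu}$. Summing over the $O(\iota)$ lengths proves the first bound in (6).

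For the second bound, $m(\hat g_t-c_tg_t)$ equals $\sum_{i\in\mathcal U_t}\zeta_{i,t}$ up to $O(m\delta)$. Split this sum as in B.3 and apply (e). ∎

## C Proof of Theorems 3 and 5

Work on the event of Lemma 2. Round 1 is regular. We assume that round $t$ is regular and prove (4) at $t+1$. Put $\mathcal E=\sum_{s\le t}(\hat Q_s-c_sQ_s)$.

**The matrix.** We have $A_{t+1}-\bar A_{t+1}=\eta\nabla^2\mathcal E$. If $\|v\|_{A_t}=1$, then $(0,v)(0,v)^\top$ is a $t$-test, and its value on $\mathcal E$ is $\frac12v^\top\nabla^2\mathcal E\,v$. By (6),
$$\pm(A_{t+1}-\bar A_{t+1})\preceq O(\iota^{-2})A_t\preceq\tfrac12\bar A_{t+1}.$$
This gives the first part of (4). In particular, $A_{s+1}\succeq A_s/4$ for all $s\le t$.

**The center.** Let $\Phi_s=\frac12\|x^*-\mu_s\|_{A_s}^2$, so $\Phi_1\le1/8$. The objective that defines $\mu_{s+1}$ has Hessian $A_{s+1}$. At $\mu_s$ it has value $0$ and gradient $\eta A_s^{1/2}\hat g_s$. Its minimum is therefore at least $-2\eta^2\|\hat g_s\|^2$. Its value at $x^*$ exceeds its minimum over $\mathcal K$ by at least $\Phi_{s+1}$. Hence
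$$\Phi_{s+1}\le\Phi_s+\eta\hat Q_s(x^*)+2\eta^2\|\hat g_s\|^2.$$
Sum over $s\le t$, and use (5) and $c_s\ge1/2$:
$$\Phi_{t+1}+\frac\eta{2\rho}\sum_{s\le t}r_s\le\frac18+\eta T\delta+\eta\mathcal E(x^*)+\frac{2\eta}\rho\sum_{s\le t}c_s\operatorname{tr}H_s+2\eta^2\sum_{s\le t}\|\hat g_s\|^2.\tag{15}$$

We bound the last three terms. First, $|\tilde x^*\tilde x^{*\top}|_t\le2$, so (6) gives $\eta|\mathcal E(x^*)|\lesssim\iota^{-2}$.

Second, let $N_s=\bar A_s^{-1/2}(\bar A_{s+1}-\bar A_s)\bar A_s^{-1/2}$. By (4) and Lemma 1, $0\preceq N_s\preceq I$ and $\operatorname{tr}N_s\ge\eta\beta c_s\operatorname{tr}H_s$. Since $\operatorname{tr}N_s\le2\log\det(I+N_s)$,
$$\frac{2\eta}\rho\sum_{s\le t}c_s\operatorname{tr}H_s\le\frac4{\beta\rho}\log\frac{\det\bar A_{t+1}}{\det A_1}\lesssim\frac{d\iota^2}\rho=\frac1\iota.$$

Third, Lemma 1 and (6) give $\|\hat g_s\|^2\lesssim\iota^2(r_s+\alpha^2+d/m)$. Since $\Gamma\ge d$ and $\Gamma^2\ge T(\alpha^2+d/m)$,
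$$\eta^2\sum_{s\le t}\|\hat g_s\|^2\lesssim\frac\eta{\iota\rho}\sum_{s\le t}r_s+\iota^{-10}.$$

For $C_0$ large enough, (15) becomes
$$\Phi_{t+1}+\frac\eta{4\rho}\sum_{s\le t}r_s\le\frac12.$$
This gives the second part of (4) and completes the induction. Every round is regular, so Lemma 2 implies Theorem 5.

Taking $t=T$ gives $\sum_tr_t\le2\rho/\eta=2d\iota^9\Gamma$. By Lemma 1, the conditional expected regrets sum to at most $m(2d\iota^9\Gamma+1)$ on our event. Off this event they sum to at most $mT$, which contributes at most $1$ in expectation. Theorem 3 follows. ∎

## D Proof of Theorem 4

Assume $\alpha>0$ and put $\Delta=\alpha/(200\sqrt{TL})$. We first show that corrupted users can hide any discrepancy of size $\Delta$ at the queried points.

**Lemma 7.** Let $f_0$ and a family $f_\theta$ take values in $[1/4,3/4]$, and draw $\theta$ from a prior. Let $\mathbb Q$ be the law of $\theta$ and the transcript when all users report $\mathrm{Ber}(f_0(x))$. Let $\mathcal A$ be an event on which $|f_\theta-f_0|\le\Delta$ at every query. When honest users report $\mathrm{Ber}(f_\theta(x))$, there is an attack by a random set $\mathcal B$, chosen in advance, such that
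$$\mathbb P(\mathcal A,\ |\mathcal B|\le\alpha m)\ge\mathbb Q(\mathcal A)-1/5.$$

*Proof.* Corrupt each user independently with probability $q=\alpha/10$. By Markov's inequality, $\mathbb P(|\mathcal B|>\alpha m)\le1/10$.

Let $\Lambda_i$ be the running likelihood ratio of user $i$'s reports under $f_\theta$ against $f_0$. Put $Y_i=(1-(1-q)\Lambda_i)/q$. Both start at $1$. Stop both when $\Lambda_i>1+q/2$, or just before user $i$ answers a query with $|f_\theta-f_0|>\Delta$.

Until then, a corrupted user reports $y$ with its probability under $f_0$ multiplied by $Y_i^{\rm new}(y)/Y_i$. Here $Y_i^{\rm new}(y)$ is the value of $Y_i$ after that report. After stopping, the user reports honestly.

These probabilities sum to one because $Y_i$ is a martingale under $\mathbb Q$. They are positive because one report multiplies $\Lambda_i$ by at most $1+4\Delta\le1+q/2$, and $(1-q)(1+q/2)^2<1$.

Under $\mathbb Q$, the stopped $\Lambda_i$ is a martingale with increments of size at most $5\Delta$. By Azuma's inequality, it exceeds $1+q/2$ with probability at most
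$$\exp\big(-q^2/(200T\Delta^2)\big)=e^{-2L}.$$
Let $\mathcal A'\subseteq\mathcal A$ be the event on which no user stops. Then $\mathbb Q(\mathcal A')\ge\mathbb Q(\mathcal A)-1/10$.

On $\mathcal A'$, the density of the attacked transcript with respect to $\mathbb Q$, averaged over $\mathcal B$, is
$$\prod_{i=1}^m\big((1-q)\Lambda_i+qY_i\big)=1.$$
So $\mathbb P(\mathcal A')=\mathbb Q(\mathcal A')$, and the lemma follows. ∎

Now draw $\theta$ uniformly from the unit sphere. Under $\mathbb Q$ it is independent of the queries.

**Case $d\ge8L$.** Put $\sigma=\sqrt{2L/d}\le1/2$ and $\varepsilon=\min\{\Delta/(4\sigma^2),\sigma/4\}$. Define
$$h_\theta(x)=\max\{\langle v,x\rangle:\|v\|\le1,\ \langle v,\theta\rangle\le\sigma\},$$
$$f_\theta(x)=\tfrac12+\max\Big\{-\varepsilon\langle\theta,x\rangle,\ \tfrac\varepsilon\sigma\big(h_\theta(x)-2\sigma\big)\Big\},\qquad f_0(x)=\tfrac12+\tfrac\varepsilon\sigma\big(\|x\|-2\sigma\big)_+.$$
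These losses are convex and $1$-Lipschitz, with values in $[1/4,3/4]$ on the ball. Since $h_\theta(\theta)=\sigma$, we have $f_\theta(\theta)=1/2-\varepsilon$.

Call $x$ *typical* if $|\langle\theta,x\rangle|\le\sigma\|x\|$. For typical $x$ we have $h_\theta(x)=\|x\|$, and there are two possibilities.

- If $\|x\|\le4\sigma$, then $|f_\theta(x)-f_0(x)|\le\varepsilon|\langle\theta,x\rangle|\le4\varepsilon\sigma^2\le\Delta$.
- If $\|x\|>4\sigma$, the second term in the maximum is at least $\varepsilon\|x\|/(2\sigma)\ge\varepsilon|\langle\theta,x\rangle|$. Hence $f_\theta(x)=f_0(x)$.

A typical point also has $f_\theta(x)\ge1/2-\varepsilon\sigma$, so its regret is at least $\varepsilon/2$.

By the spherical cap bound [19], a fixed point is atypical with probability at most $2e^{-d\sigma^2/2}=2e^{-L}$. Thus the event $\mathcal A$ that all $mT$ queries are typical has $\mathbb Q(\mathcal A)\ge0.95$. By Lemma 7, with probability at least $3/4$ we have $|\mathcal B|\le\alpha m$ and honest regret at least $3mT\varepsilon/8$. Finally,
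$$\varepsilon\gtrsim\min\Big\{\frac{\alpha d}{\sqrt T\,L^{3/2}},\ \frac1{\sqrt d}\Big\}.$$

**Case $d<8L$.** Take $f_\theta(x)=\frac12-\Delta\langle\theta,x\rangle$ and $f_0=\frac12$. Let $\mathcal A=\{\sum_{i,t}\langle\theta,x_{i,t}\rangle\le0\}$. By symmetry, $\mathbb Q(\mathcal A)\ge1/2$.

On $\mathcal A$, the regret summed over all users is at least $\Delta mT$. Any $m/4$ users account for at most half of this amount. By Lemma 7, with probability at least $3/10$ we have $|\mathcal B|\le\alpha m$ and honest regret at least
$$\Delta mT/2\gtrsim\alpha md\sqrt T/L^{3/2}.$$

In both cases regret is nonnegative. Averaging therefore gives a fixed $\theta$ and a fixed set $\mathcal B$ of size at most $\alpha m$ for which the expected regret satisfies the claimed bound. ∎
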